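\documentclass[oneside]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\res}{\mathcal{P}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The batch size needed by memoryless gradient algorithms\\
for off-policy reinforcement learning:\\ An exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many episodes an off-policy gradient algorithm needs per
update if it stores nothing but the policy parameter. The answer is the
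\emph{width} $w$ of the Markov decision process (MDP): the least number of
walks from the start state, one of them closed, that visit every state. With
fewer than $w$ episodes, every update of finite variance, however it is
clipped, normalized or biased, either has mean zero throughout a fixed family
of MDPs or moves downhill on one of them. With $w$ episodes, we construct a
bounded smoothed functional (SF) update that converges at the rate
$O(1/\sqrt N)$ in $N$ iterations, even when importance sampling has infinite
variance. Thus one episode suffices when all states communicate, and exactly
$K$ are needed in the worst case over MDPs with $K$ reachable states. We also
show that the SF algorithms of Vijayan and Prashanth, whose rates were stated
for every batch size, can be slower than any prescribed power of $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In off-policy reinforcement learning (RL), an agent improves a target policy
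using episodes generated by a different policy, called the behavior policy. The
simplest algorithms for this task repeat one step. They draw a batch of $m$
episodes, move the policy parameter in a direction computed from the batch, and
discard the batch. We call such algorithms \emph{memoryless}, since they carry
no critic, model or replay buffer from one iteration to the next.

Vijayan and Prashanth \cite{vp} proposed two algorithms of this kind, OffP-SF
and OffP-SF-SVRG. Both combine smoothed functional (SF) gradient estimates with
per-decision importance sampling (IS) \cite{precup}. For a finite Markov
decision process (MDP) with a random episode length, they state convergence
rates of $O(1/\sqrt N)$ and $O(1/N)$ for every batch size, including $m=1$.
Their analysis uses a deterministic Lipschitz constant for the IS estimate
\cite[Lemma 3]{vp}. When episode lengths are unbounded, that constant is in
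general random, and IS can have infinite variance \cite[Example 5.5]{sutton}.
On the other hand, a gradient algorithm does not need an unbiased estimate. An
update whose mean points uphill is enough. This leaves open whether some other
update delivers the guarantee, and with which batch size.

Earlier negative results concern either particular updates or the accuracy of
estimation. Omitting the correction of the state distribution \cite{degris} can
lead to a wrong policy \cite{imani}, and clipping the IS ratios changes the
policy being evaluated \cite{impala}. The variance of IS grows exponentially
with the horizon \cite{liu}, and the same difficulty arises in zeroth-order
policy search \cite{chen}. Cram\'er--Rao bounds for the value \cite{jiang} and
its gradient \cite{kallus} apply to unbiased or regular estimators, and pooling
the data attains the former asymptotically in tabular MDPs \cite{yin}. Recent
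lower bounds for policy gradient methods \cite{paczolay,cesani} count the total
number of samples. To our knowledge, no earlier result restricts the batch size
of an arbitrary, possibly biased, update.

In this paper, we show that the batch size has an exact threshold. The
\emph{width} $w$ of an MDP is the least number of walks from the start state,
one of which returns there, that together visit every state. It ranges from
$1$, when all states communicate, to the number of states. Our conclusions,
summarized in Table \ref{tab:summary}, are as follows: (i) If $m<w$, every
update with finite variance and nonzero mean points downhill on some MDP of
width $w$; (ii) If $m\ge w$, there is a bounded update whose mean is a positive
multiple of the gradient, and it attains the rate $O(1/\sqrt N)$; (iii) The
rates stated in \cite{vp} fail for OffP-SF and OffP-SF-SVRG with any fixed $m$.

\begin{table}[h]
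\caption{Worst-case squared stationarity error after $N$ iterations on MDPs of
width $w$. Here $\eta>0$ is arbitrarily small, and the hard MDPs depend on it.
Rows two and three concern updates with bounded second moment, Lipschitz mean,
and step-size $O(1/\sqrt N)$. The update in row four has these properties.}
\label{tab:summary}
\centering
\begin{tabular}{l|c|c}
\toprule
Algorithm & Batch size & Error\\
\midrule
OffP-SF, OffP-SF-SVRG \cite{vp} & any $m$ & $\Omega((mN)^{-\eta})$\\
Any fixed memoryless update & $m<w$ & $\Omega(1)$\\
Any memoryless update tuned to $N$ & $m<w$ & $\Omega(N^{-1/3-\eta})$\\
OffP-SF-Loop (this paper) & $m\ge w$ & $O(N^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

The closest result in spirit is due to Crank and Fill \cite{crank}. They show
that interruptible exact sampling from the stationary law of a passively
observed Markov chain is impossible with one copy of the chain, and possible
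with enough copies. A sample-size threshold for unbiased policy evaluation
through a finite-alphabet channel appears in \cite{alphabet}. Both results
prescribe the law or the mean of the output, whereas we prescribe only the sign
of its mean.

We borrow several tools. The degree of an expectation in the underlying
probabilities is a classical obstruction to unbiased estimation \cite{halmos},
and Hadamard's theorems have been used to analyze population recovery
\cite{moitra,psw}. Our algorithm uses the factorization of a determinant into
loops \cite[Chapter 9]{lawler}, truncated by total length as in \cite{mahajan}.
Multiplying by a determinant to remove the bias of a matrix inverse also
underlies determinantal averaging \cite{derezinski}.

Section \ref{sec:pblm} sets up the problem, and Section \ref{sec:alg} describes
the algorithms. Section \ref{sec:main} states the results, Section
\ref{sec:conv} proves them, and Section \ref{sec:concl} concludes.

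\section{Problem formulation}
\label{sec:pblm}
We use the setting of \cite{vp}. The MDP has states
$\mathcal S=\{1,\dots,K\}$, an additional terminal state $0$, a finite action
set, and an unknown transition kernel $P$. An episode starts at $S_0=1$ and
ends at the first time $T$ with $S_T=0$. The joint law of the reward
$R_{t+1}\in[-1,1]$ and the next state $S_{t+1}$ depends only on the current
state $S_t$ and action $A_t$. Actions are drawn from a known behavior policy
$b$. The target policies $\pi_\theta$ are indexed by a compact convex set
$\Theta\subset\R^d$, and are defined on the set $\Theta'$ of points within
distance $1$ of $\Theta$. For a discount factor $\gamma\in(0,1]$, the objective
is
\[
J(\theta)=\E_{\pi_\theta}\Big[\sum_{t=0}^{T-1}\gamma^tR_{t+1}\Big].
\]

An \emph{update rule} is a measurable, possibly randomized, function
$g(\theta,\mathcal B)\in\R^d$ of the parameter and a batch $\mathcal B$ of $m$
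independent episodes. The corresponding \emph{memoryless algorithm} starts from
an arbitrary $\theta_0\in\Theta$ and iterates
\begin{equation}
\label{eq:update}
\theta_{k+1}=\Pi_\Theta\big(\theta_k+\alpha\, g(\theta_k,\mathcal B_k)\big),
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection. Each iteration uses a fresh
batch and fresh randomness. The output is $\theta_R$, where $R$ is independent
and uniform on $\{0,\dots,N-1\}$. A rule may process its batch in any way,
for instance by fitting a model to it.

We measure the error by $\E\|\res(\theta_R)\|^2$, where
\[
\res(\theta)=\Pi_\Theta\big(\theta+\nabla J(\theta)\big)-\theta .
\]
This is the projected gradient used in \cite{vp}, with a unit step in place of
$\alpha$. Our upper bound is for this version. Our lower bounds use only points
where $\res(\theta)=\nabla J(\theta)$, so for $\alpha\le1$ they hold for both
versions.

\section{Off-policy gradient algorithms}
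\label{sec:alg}
\subsection{OffP-SF and OffP-SF-SVRG}
Let $\omega^j_t(\theta)=\pi_\theta(A^j_t|S^j_t)/b(A^j_t|S^j_t)$ be the IS ratio
at time $t$ of episode $j$. The per-decision IS estimate from that episode is
\[
\hat J^j(\theta)=\sum_{t=0}^{T^j-1}\gamma^tR^j_{t+1}\prod_{i=0}^t\omega^j_i(\theta).
\]
OffP-SF runs \eqref{eq:update} with the average of
$\frac{d}{2\mu}\big(\hat J^j(\theta+\mu v)-\hat J^j(\theta-\mu v)\big)v$ over
the $m$ episodes and over several uniformly random unit vectors $v$. Here
$\mu\in(0,1]$ is the smoothing parameter. With the tuning in
\cite[Theorem 2]{vp}, OffP-SF-SVRG takes $d$ variance-reduced steps per batch.
For $d=1$ its two correction terms cancel, and it coincides with OffP-SF.

\subsection{OffP-SF-Loop}
The value $J(\theta)$ is a ratio of two polynomials in $P$. After clearing
denominators, a difference $J(\theta^+)-J(\theta^-)$ becomes a polynomial with
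the same sign and degree at most $2K-1$. Estimating this polynomial takes only
$2K$ IS ratios, however long the episodes are. The denominators are built from
loops at the various states, so the batch has to reach every state.

A \emph{plan} is a partition of $\mathcal S$ into $m$ ordered lists, possibly
empty, in which state $1$ is the last entry of the first list. Episode $j$ is
responsible for the states in list $j$. Algorithm \ref{alg:compare} moves a
cursor $t_j$ along each episode, and reads up to two loops at each listed
state. It then evaluates a truncated IS estimate on the remainder of episode
$1$, whose terms are
\[
I_t(\theta)=\gamma^tR^1_{t_1+t+1}\prod_{i=t_1}^{t_1+t}\omega^1_i(\theta)
\quad\text{if }t_1+t<T^1,\qquad I_t(\theta)=0\quad\text{otherwise}.
\]
The steps that lead from one listed state to the next receive no IS ratio.

\begin{algorithm}[h]
\caption{The comparison statistic $X(\theta^+,\theta^-)$}
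\label{alg:compare}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Parameters $\theta^+,\theta^-\in\Theta'$ and $m$ episodes;
\STATE \textbf{Initialize}: A uniformly random plan, $W=1$, $\ell=0$, and $t_1=\dots=t_m=0$;
\FOR{$j=1,\dots,m$, and each state $i$ of list $j$ in order}
\STATE Move $t_j$ to the first time $t\ge t_j$ with $S^j_t=i$; return $0$ if there is none;
\FOR{$\vartheta=\theta^+$ and then $\vartheta=\theta^-$}
\IF{a fresh fair coin shows heads}
\STATE Let $t'$ be the first time after $t_j$ with $S^j_{t'}=i$;
\STATE Return $0$ if there is none, or if a state larger than $i$ occurs between $t_j$ and $t'$;
\STATE $W\leftarrow-W\prod_{t=t_j}^{t'-1}\gamma\,\omega^j_t(\vartheta)$;\quad
$\ell\leftarrow\ell+t'-t_j$;\quad $t_j\leftarrow t'$;
\ENDIF
\ENDFOR
\ENDFOR
\STATE \textbf{Output}: $W\sum_{t=0}^{2K-1-\ell}\big(I_t(\theta^+)-I_t(\theta^-)\big)$,
where an empty sum is $0$.
\end{algorithmic}
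\end{algorithm}

OffP-SF-Loop runs \eqref{eq:update} with
\begin{equation}
\label{eq:rule}
g(\theta,\mathcal B)=\frac{d}{2\mu}\,X(\theta+\mu v,\theta-\mu v)\,v,
\end{equation}
where $v$ is a uniformly random unit vector. For $\mu=0$, we define the rule as
the limit of \eqref{eq:rule}. The algorithm needs the list of states, but no
knowledge of the transitions.

\section{Main results}
\label{sec:main}
We work under the following assumptions.
\begin{itemize}
\item[(A1)] For all $s,a$, the function $\log\pi_\theta(a|s)$ is finite and
twice continuously differentiable on $\Theta'$.
\item[(A2)] $b(a|s)>0$ for all $s,a$.
\item[(A3)] Under $b$ and under every $\pi_\theta$, $\theta\in\Theta'$, the
terminal state is reached almost surely from every state.
\item[(A4)] Every state is reachable from state $1$.
\end{itemize}
The first three are the assumptions of \cite{vp}. Remark \ref{rem:scale}
explains why the fourth is needed.

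\begin{definition}[Width]
A walk is a sequence of non-terminal states in which every step has positive
probability under some action. The width $w$ is the least number of walks
starting at state $1$ that together visit all of $\mathcal S$, where the first
walk must also end at state $1$. Walks of length zero are allowed.
\end{definition}
Under (A4) we have $1\le w\le K$, and $w=1$ exactly when all non-terminal
states communicate.

Our first result concerns a single update. The statistic $Y$ plays the role of
$g(\theta,\mathcal B)$ at a fixed $\theta$.

\begin{theorem}[Lower bound]
\label{tm:sign}
Fix $w\ge2$, $p>1$, $\eta>0$ and $\gamma\in(0,1]$. There are a behavior policy,
a policy class with $\Theta=[-1,1]$, a compact family $\F$ of MDPs, and a
constant $c>0$ with the following properties. The MDPs in $\F$ share their
rewards, satisfy (A1)--(A4), and have $w$ states and width $w$. Let $Y$ be any
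randomized real function of $m$ episodes with $\E_P|Y|^p\le1$ for all $P\in\F$,
and let $\Gamma=\sup_{P\in\F}|\E_PY|$.
\begin{itemize}
\item[(i)] If $m<w$ and $\Gamma>0$, there is $P\in\F$ such that, for all
$\theta\in\Theta$,
\[
\E_P[Y]\,J'(\theta)<0,\qquad |\E_PY|\ge c\,\Gamma^{1+\eta},\qquad
|J'(\theta)|\ge c\,\Gamma^{\eta}.
\]
\item[(ii)] For any $m$, if $\E_P[Y]\,J'(0)\ge0$ for all $P\in\F$, then
\[
\E_PY=\E_P\big[Y\,\mathbf 1\{\text{the batch visits every state}\}\big]
\quad\text{for all }P\in\F .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}

The next result turns the wrong sign in part (i) into a bound on the error.

\begin{theorem}[Memoryless algorithms]
\label{tm:dyn}
Let $\F$ be the family in Theorem \ref{tm:sign} for $p=2$, and let $m<w$.
Consider a rule with $\E_P[g(\theta,\mathcal B)^2]\le1$ for all $\theta\in\Theta$
and $P\in\F$. Put
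\[
G_P(\theta)=\E_P[g(\theta,\mathcal B)],\qquad
\Gamma=\sup\{|G_P(\theta)|:P\in\F,\ |\theta|\le1/2\},
\]
and suppose that every $G_P$ is $\Lambda$-Lipschitz, where $\Lambda>0$ and
$\Lambda\ge\Gamma$. If $\alpha\le\alpha_0/\sqrt N$, then there are $P\in\F$ and
$\theta_0\in\Theta$ such that
\begin{equation}
\label{eq:dyn}
\E\big[\res(\theta_R)^2\big]\ge
c\max\left\{\frac{\Gamma^{2+4\eta}}{\Lambda^2},\ \frac1{1+\Gamma\sqrt N}\right\}.
\end{equation}
The constant $c>0$ depends only on $\F$ and $\alpha_0$. For each of the two
terms, the pair $(P,\theta_0)$ can be chosen to depend only on the rule.
\end{theorem}
\begin{proof}
See Section \ref{sec:lower}.
\end{proof}
Any other bound on the second moment reduces to this one by rescaling $g$ and
$\alpha$ in opposite directions.

\begin{corollary}
\label{cr:dyn}
Under the conditions of Theorem \ref{tm:dyn}, the following hold.
\begin{itemize}
\item[(i)] If the rule does not depend on $N$, the error stays bounded away
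from zero for some fixed $(P,\theta_0)$.
\item[(ii)] If the rule depends on $N$ and $\Lambda=O(1)$, the worst-case error
is $\Omega(N^{-1/3-\eta})$.
\item[(iii)] If the rule depends on $N$ and $\Lambda=O(\Gamma)$, the worst-case
error is $\Omega(N^{-2\eta})$.
\end{itemize}
\end{corollary}
\begin{proof}
Use the first term of \eqref{eq:dyn} when $\Gamma>0$, $\Gamma\ge N^{-1/6}$ and
$\Gamma\ge N^{-1/2}$, respectively. Use the second term otherwise.
\end{proof}

We now show that $w$ episodes are enough.

\begin{theorem}[OffP-SF-Loop]
\label{tm:loop}
Assume (A1)--(A4), and let $m\ge w$ and $\mu\in[0,1]$. The rule \eqref{eq:rule}
is bounded and Lipschitz in $\theta$, with deterministic constants that depend
only on $K$, $d$, $b$ and the policy class. There are a continuous function
$u:\Theta\to(0,\infty)$ and a constant $C$, independent of $\mu$, $\alpha$ and
$N$, such that
\[
\big\|\E[g(\theta,\mathcal B)]-u(\theta)\nabla J(\theta)\big\|\le C\mu,
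\qquad
\E\|\res(\theta_R)\|^2\le C\Big(\frac1{\alpha N}+\alpha+\mu\Big).
\]
In particular, the error is $O(1/\sqrt N)$ for $\alpha=1/\sqrt N$ and
$\mu\le1/\sqrt N$. One constant $C$ serves the whole family $\F$ of Theorem
\ref{tm:sign}.
\end{theorem}
\begin{proof}
See Section \ref{sec:upper}.
\end{proof}

\begin{remark}
After rescaling, the rule \eqref{eq:rule} meets the moment and Lipschitz
conditions of Corollary \ref{cr:dyn}(ii), and for $\mu=0$ it does not depend on
$N$. The upper and lower bounds therefore concern the same class of algorithms,
and the threshold is exactly $m=w$. The obstacle is specific to off-policy
data. With on-policy episodes, REINFORCE \cite{williams} has finite variance
and the correct mean at $m=1$, whatever the width.
\end{remark}

\begin{remark}
\label{rem:scale}
The proof of Theorem \ref{tm:sign}(ii) shows that, for any $m$, a statistic
with a finite $p$-th moment and the correct sign on $\F$ has mean zero once a
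state is made unreachable. So (A4) cannot be dropped, and the factor $u$ has to
depend on the MDP. Our $u$ is exponentially small in $K$, and some exponential
loss is unavoidable near the threshold. In $\F$, each episode visits at most
one of $n=w-1$ leaves, with probabilities $q_i$. Multinomial counts are
negatively associated \cite{joag}, so the batch visits every leaf with
probability at most
\[
\prod_i\big(1-(1-q_i)^m\big)\le\exp\big(-n(1-1/n)^m\big).
\]
By Theorem \ref{tm:sign}(ii) with $p=2$ and the Cauchy--Schwarz inequality,
this also bounds $(\E Y)^2/\E Y^2$. That ratio is therefore exponentially small
in $w$ when $m=O(w)$, and it can stay bounded away from zero only if
$m=\Omega(w\log w)$.
\end{remark}

OffP-SF escapes Theorem \ref{tm:sign} because its update violates the moment
condition. Our last result gives the cost of this violation.

\begin{theorem}[OffP-SF and OffP-SF-SVRG]
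\label{tm:slow}
Fix $\eta\in(0,1)$ and $\gamma\in(0,1]$. There is a problem with $K=2$ and
$d=1$ satisfying (A1)--(A4), with an initial point and a constant $c>0$, on
which OffP-SF has
\[
\E\big[\res(\theta_R)^2\big]\ge c\,(mN)^{-\eta}
\]
for all $m,N\ge1$, all $\alpha>0$, all $\mu\in(0,1]$, and any number of
perturbation directions.
\end{theorem}
\begin{proof}
See Section \ref{sec:slow}.
\end{proof}

\begin{remark}
Since the two algorithms coincide for $d=1$, neither Corollary 1 nor Theorem 2
of \cite{vp} holds under (A1)--(A3) alone. Slow convergence of stochastic
gradient descent under heavy-tailed noise is known in general
\cite{fatkhullin}. Here the heavy tails come from bounded rewards and bounded
one-step IS ratios.
\end{remark}

\section{Convergence analysis}
\label{sec:conv}
Below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Analysis of the lower bound}
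\label{sec:lower}
We first construct $\F$. Let $n=w-1$, and call the states $2,\dots,w$
\emph{leaves}. There are three actions $a_0,a_1,a_2$. With
$\sigma(\theta)=1/(1+e^{-\theta})$, their probabilities in every state are
\[
\pi_\theta=\Big(\frac12,\ \frac{\sigma(\theta)}2,\ \frac{1-\sigma(\theta)}2\Big),
\qquad
b=\Big(\varepsilon,\ \frac{1-\varepsilon}2,\ \frac{1-\varepsilon}2\Big).
\]
Action $a_1$ earns $-\gamma/2$ in state $1$ and earns $1$ in a leaf. All other
rewards are zero. In this subsection,
\[
p'=\frac p{p-1},\qquad \rho=(8/\gamma)^{(1+\eta)/\eta},\qquad
\varepsilon=(2\rho)^{-p'} .
\]

Index vectors in $\R^n$ by the leaves. Write $|y|=\sum_iy_i$ and
$\Delta=\{y\ge0:|y|\le1\}$. For $y\in\Delta$ and $x\in[0,1]^n$, put
\begin{equation}
\label{eq:q}
q_i=y_i\Big(1-\frac{\gamma x_i}2\Big),\qquad q_0=1-\sum_{i=2}^wq_i ,
\end{equation}
and define the kernel $P_{y,x}$ as follows. From state $1$, under any action,
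the process moves to leaf $i$ with probability $q_i$ and terminates with
probability $q_0$. In leaf $i$, action $a_0$ keeps the process there with
probability $x_i$ and otherwise terminates it. Actions $a_1$ and $a_2$
terminate it. Let
\[
\Delta_0=\{y\in\Delta:y_i\ge1/(8n)\text{ for all }i\},\qquad
\F=\{P_{y,x}:y\in\Delta_0,\ x\in[0,1]^n\}.
\]
These MDPs satisfy (A1)--(A4). A walk visits at most one leaf and cannot return
from it, so their width is $n+1=w$.

\begin{lemma}
\label{lm:value}
Under $P_{y,x}$, we have
$J(\theta)=\frac{\gamma\sigma(\theta)}2\big(|y|-\frac12\big)$. In particular,
$|J'(\theta)|\le1/16$.
\end{lemma}
\begin{proof}
The value $V_i$ of leaf $i$ solves $V_i=\sigma(\theta)/2+\gamma x_iV_i/2$. Hence
$q_iV_i=y_i\sigma(\theta)/2$. Substitute this into
$J(\theta)=-\gamma\sigma(\theta)/4+\gamma\sum_iq_iV_i$, and use $\sigma'\le1/4$.
\end{proof}

Thus $x$ affects the data but not the objective. A mean with the correct sign
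must vanish on the hyperplane $|y|=1/2$ for every $x$. We shall continue this
identity analytically to $x_j=2/\gamma$, which is not a probability, and where
$q_j=0$. This forces the mean to vanish on $n$ further hyperplanes.

\begin{lemma}
\label{lm:extend}
Let $Y$ be as in Theorem \ref{tm:sign}. The function $G(y,x)=\E_{P_{y,x}}Y$ has
an extension to $y\in\Delta$ and complex $x$ with $\max_i|x_i|\le\rho$ such that
\begin{itemize}
\item[(i)] $G$ is continuous, holomorphic in $x$ in the open polydisc, and
bounded by a constant $M$ that depends only on $\F$ and $m$;
\item[(ii)] $G$ is a polynomial in $y$ of total degree at most $m$;
\item[(iii)] replacing $x_j$ by $2/\gamma$ gives the same value of $G$ as
replacing $y_j$ by $0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P_*\in\F$ have $y_i=1/(2n)$ and $x_i=1/2$ for all $i$, and let $q^*$ be the
corresponding vector in \eqref{eq:q}. Let $t$ be the number of self-transitions
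in an episode. The likelihood ratio of $P_{y,x}$ to $P_*$ on that episode is
\[
Z(y,x)=\begin{cases}
q_0/q^*_0&\text{if it visits no leaf},\\
(q_i/q_i^*)(2x_i)^t&\text{if it leaves leaf $i$ by $a_1$ or $a_2$},\\
(q_i/q_i^*)(2x_i)^t\cdot2(1-x_i)&\text{if it leaves leaf $i$ by $a_0$}.
\end{cases}
\]
These formulas make sense for complex $x$. Define
$G(y,x)=\E_{P_*}\big[Y\prod_{l=1}^mZ^l(y,x)\big]$, where $Z^l$ is the ratio for
episode $l$. On the stated domain, $|Z|\le\bar Z:=C(2\rho)^t$. Notice that
\[
\E_{P_*}\Big[|Y|\prod_{l=1}^m\bar Z^l\Big]
\stackrel{(a)}{\le}\big(\E_{P_*}\bar Z^{p'}\big)^{m/p'}
\stackrel{(b)}{\le}\Big(C\sum_{t\ge0}(2\rho)^{tp'}(\varepsilon/2)^t\Big)^{m/p'}
\stackrel{(c)}{=}(2C)^{m/p'}=:M .
\]
Here $(a)$ uses H\"older's inequality and independence, $(b)$ holds because $t$
self-transitions have probability at most $(\varepsilon/2)^t$ under $P_*$, and
$(c)$ uses the choice of $\varepsilon$. Therefore $G$ is a uniformly convergent
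sum, over the countably many batches, of polynomials in $(y,x)$. This proves
(i). Each $Z^l$ is affine in $y$, which proves (ii). Both replacements in (iii)
set $q_j=0$ and leave the other leaf probabilities unchanged. When $q_j=0$, the
displayed formula for $Z$ has no further dependence on $x_j$. This proves
(iii).
\end{proof}

\begin{lemma}
\label{lm:facets}
Let $\beta=\max\{|G(y,x)|:y\in\Delta_0,\ |y|=1/2,\ x\in[0,1]^n\}$. For all
$x\in[0,1]^n$ and all $y$ on the boundary of the simplex $\frac12\Delta$,
\[
|G(y,x)|\le C\beta^{1/(1+\eta)},
\]
where $C$ depends only on $\F$ and $m$.
\end{lemma}
\begin{proof}
The set $\{y\in\Delta_0:|y|=1/2\}$ has nonempty interior in the hyperplane
$|y|=1/2$. All norms on the polynomials of degree at most $m$ on this
hyperplane are equivalent. Hence
\begin{equation}
\label{eq:top}
|G(y,x)|\le\beta':=\min\{C\beta,M\}\quad\text{for }y\in\Delta,\ |y|=1/2,\ x\in[0,1]^n .
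\end{equation}
Since $\beta'\le M(\beta'/M)^{1/(1+\eta)}$, this settles the facet $|y|=1/2$.

Now let $y_j=0$ and $|y|\le1/2$. Form $y'$ by raising the $j$-th coordinate of
$y$ until $|y'|=1/2$. Let $f(z)$ be the value of $G(y',x)$ with $x_j$ replaced
by $z$. By \eqref{eq:top} and Lemma \ref{lm:extend},
\[
|f|\le\beta'\text{ on }[0,1],\qquad |f|\le M\text{ on }\{|z|\le\rho\},\qquad
f(2/\gamma)=G(y,x).
\]
The map $\phi(\zeta)=\frac12+\frac14(\zeta+\zeta^{-1})$ sends the unit circle
onto $[0,1]$, and sends the annulus $1\le|\zeta|\le\rho$ into the disc
$|z|\le\rho$. Moreover, $\phi(\zeta_0)=2/\gamma$ for some
$\zeta_0\in(1,8/\gamma)$. Put $\lambda=\log\zeta_0/\log\rho$, so that
$\lambda\le\eta/(1+\eta)$. Hadamard's three-circles theorem, applied to
$f\circ\phi$, gives
\[
|G(y,x)|\le(\beta')^{1-\lambda}M^\lambda\le M(\beta'/M)^{1/(1+\eta)}.\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{tm:sign}}
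(i) Let $m\le n$. A polynomial that vanishes on the boundary of $\frac12\Delta$
is divisible by the $n+1$ pairwise non-proportional affine functions that
define the facets. If its degree is at most $m$, it must be zero. The maximum
modulus on this boundary is therefore a norm on the polynomials of degree at
most $m$. Equivalence of norms and Lemma \ref{lm:facets} give
$\Gamma\le C\beta^{1/(1+\eta)}$. Hence
\begin{equation}
\label{eq:beta}
c\,\Gamma^{1+\eta}\le\beta\le\Gamma .
\end{equation}

Choose $(y,x)$ attaining $\beta$. By equivalence of norms once more,
$G(\cdot,x)$ is $C_1\Gamma$-Lipschitz on $\Delta_0$ in the $\ell_1$ norm, for a
constant $C_1\ge1$. Let $\bar y\in\Delta_0$ have equal coordinates, with
$|\bar y|=1/4$ if $G(y,x)>0$ and $|\bar y|=3/4$ if $G(y,x)<0$. Put
\[
\tau=\frac{\beta}{4C_1\Gamma},\qquad y'=(1-\tau)y+\tau\bar y\in\Delta_0 .
\]
Since $\|y'-y\|_1\le2\tau$, the number $G(y',x)$ has the sign of $G(y,x)$ and
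modulus at least $\beta/2$. The number $|y'|-1/2$ has the opposite sign and
modulus $\tau/4$. By Lemma \ref{lm:value} and \eqref{eq:beta}, the kernel
$P_{y',x}$ has the three required properties.

(ii) By Lemma \ref{lm:value} and continuity, the sign condition forces
$\beta=0$. Fix $x\in[0,1]^n$. By Lemma \ref{lm:facets}, the polynomial
$G(\cdot,x)$ vanishes on each hyperplane $y_j=0$. Let $\nu_i$ count the episodes
that visit leaf $i$, and let $\nu_0$ count those that visit no leaf. The
conditional mean $G_\nu(x)$ of $Y$ given these counts does not depend on $y$,
and
\[
G(y,x)=\sum_\nu\binom m\nu q_0^{\nu_0}\prod_{i=2}^wq_i^{\nu_i}\;G_\nu(x).
\]
Setting $y_j=0$ leaves the terms with $\nu_j=0$. Their multinomial weights are
linearly independent polynomials in the remaining $q_i$. Thus $G_\nu(x)=0$
whenever some leaf is missed. \hfill\qed

\subsubsection*{Proof of Theorem \ref{tm:dyn}}
For a given $P$, consider the martingale
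$M_k=\alpha\sum_{i<k}\big(g(\theta_i,\mathcal B_i)-G_P(\theta_i)\big)$. Since
$\E M_k^2\le k\alpha^2$, Doob's maximal inequality gives, for any $a>0$,
\begin{equation}
\label{eq:doob}
\p\big(|M_k|\le a\text{ for all }k\le a^2/(2\alpha^2)\big)\ge1/2 .
\end{equation}
We also use the bound $\p(R\le t)\ge\min\{1,t/N\}$, valid for real $t\ge0$.

For the second term of \eqref{eq:dyn}, take any $P\in\F$ with $|y|=3/4$, and
take $\theta_0=0$. On the event in \eqref{eq:doob} with $a=1/4$, induction
gives
\[
|\theta_k|\le k\alpha\Gamma+\tfrac14\le\tfrac12
\quad\text{for all }k\le\min\Big\{\frac1{32\alpha^2},\frac1{4\alpha\Gamma}\Big\}.
\]
At these iterates, $\res(\theta_k)=J'(\theta_k)\ge c$. Since
$\alpha\le\alpha_0/\sqrt N$, the index $R$ lies in this range with probability
at least $c/(1+\Gamma\sqrt N)$.

For the first term, assume $\Gamma>0$. Choose $\theta_0\in[-1/2,1/2]$ with
$\sup_P|G_P(\theta_0)|\ge\Gamma/2$, and apply Theorem \ref{tm:sign}(i) to
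$Y=g(\theta_0,\mathcal B)$. The two possible signs are handled symmetrically,
so suppose that the resulting $P$ has $J'\ge c\Gamma^\eta$ on $\Theta$ and
$G_P(\theta_0)\le-c\Gamma^{1+\eta}$. Then $G_P\le0$ on
$[\theta_0,\theta_0+\delta]$, where $\delta=c\Gamma^{1+\eta}/\Lambda$. Since
$\Gamma\le\min\{1,\Lambda\}$, we may reduce $c$ so that $\delta\le1/4$.

We claim that, on the event in \eqref{eq:doob} with $a=\delta/4$,
\[
\theta_k\le\theta_0+\delta\quad\text{for all }k\le\delta^2/(32\alpha^2).
\]
Suppose not, and let $j\ge1$ be the first violating index. Then
$1\le\delta^2/(32\alpha^2)$, so $\alpha\le\delta/4$. Let $i<j$ be the last index
with $\theta_i\le\theta_0$. Notice that
\[
\theta_j\stackrel{(a)}{\le}\theta_i+\alpha\sum_{k=i}^{j-1}G_P(\theta_k)+M_j-M_i
\stackrel{(b)}{\le}\theta_0+\alpha+\frac\delta2<\theta_0+\delta .
\]
Step $(a)$ holds because $\theta_{i+1},\dots,\theta_j$ exceed $-1$, so the
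projection did not raise any of them. Step $(b)$ uses $G_P(\theta_i)\le1$ and
$G_P(\theta_k)\le0$ for $i<k<j$. This contradiction proves the claim.

At the iterates in the claim, $\theta_k\le3/4$ and $0<J'(\theta_k)\le1/16$, so
$\res(\theta_k)=J'(\theta_k)\ge c\Gamma^\eta$. The index $R$ lies in this range
with probability at least $c\delta^2$. Hence
$\E[\res(\theta_R)^2]\ge c\Gamma^{2\eta}\delta^2$, which is the first term.
\hfill\qed

\subsection{Analysis of OffP-SF-Loop}
\label{sec:upper}
Let $Q_\theta(s,s')=\gamma\sum_a\pi_\theta(a|s)P(s'|s,a)$ for
$s,s'\in\mathcal S$, and let $r_\theta(s)$ be the mean one-step reward in state
$s$ under $\pi_\theta$. For a formal variable $z$, define
\[
D_\theta(z)=\det(I-zQ_\theta),\qquad
J_\theta(z)=\sum_{t\ge0}z^t\,(Q_\theta^tr_\theta)(1).
\]
By (A3), the spectral radius of $Q_\theta$ is less than $1$. Hence
$J_\theta(1)=J(\theta)$, and $D_\theta$ has no zero in $[0,1]$. Since
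$D_\theta(0)=1$, we get $D_\theta(1)>0$. By (A1) and compactness,
$D_\theta(1)$ is bounded away from zero on $\Theta'$, and $J$ is twice
continuously differentiable there.

An \emph{$i$-loop} is a walk of positive length from $i$ to $i$ whose
intermediate states are all smaller than $i$. Let $F_{i,\theta}(z)$ be the sum,
over all $i$-loops, of the product of the entries of $zQ_\theta$ along the
loop. The following identity is classical, and we include its short proof.

\begin{lemma}
\label{lm:det}
$D_\theta(z)=\prod_{i=1}^K\big(1-F_{i,\theta}(z)\big)$. Moreover,
$D_\theta(z)J_\theta(z)$ is a polynomial of degree at most $K-1$.
\end{lemma}
\begin{proof}
Let $Q^{[i]}$ be the leading $i\times i$ block of $Q_\theta$. Put
$D^{[i]}=\det(I-zQ^{[i]})$ and $D^{[0]}=1$. By Cramer's rule, the $(i,i)$ entry
of $(I-zQ^{[i]})^{-1}$ is $D^{[i-1]}/D^{[i]}$. This entry also sums over the
walks from $i$ to $i$ within $\{1,\dots,i\}$. Each such walk splits uniquely
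into $i$-loops, so the entry equals $1/(1-F_{i,\theta})$. Multiplying over $i$
gives the first claim. The second holds because $D_\theta(z)J_\theta(z)$ is the
first coordinate of $\operatorname{adj}(I-zQ_\theta)\,r_\theta$.
\end{proof}

Let $h(s,s')$ be the probability that the behavior policy, started at $s$, ever
visits $s'$, with $h(s,s)=1$. Give a list $(i_1,\dots,i_l)$ the weight
$h(1,i_1)h(i_1,i_2)\cdots h(i_{l-1},i_l)$, and give a plan the product of the
weights of its lists. Let $\bar h$ be the average weight of a plan.

\begin{lemma}
\label{lm:mean}
For all $\theta^+,\theta^-\in\Theta'$,
\[
\E\big[X(\theta^+,\theta^-)\big]
=4^{-K}\,\bar h\,D_{\theta^+}(1)D_{\theta^-}(1)\big(J(\theta^+)-J(\theta^-)\big).
\]
If $m\ge w$, then $\bar h>0$.
\end{lemma}
\begin{proof}
Condition on the plan and on the $2K$ coins, and write $[z^l]$ for the
coefficient of $z^l$. Every cursor position is a stopping time of its episode,
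and the state at that time is determined by the plan. By the strong Markov
property and the independence of the episodes, the expectation factors over
successive segments, as follows.
\begin{itemize}
\item The moves to the listed states contribute the weight of the plan. This
factor does not depend on the coins, because a loop ends where it starts.
\item A loop of length $l$, read at state $i$ with parameter $\vartheta$,
contributes $-[z^l]F_{i,\vartheta}(z)$, because its IS ratios change $b$ into
$\pi_\vartheta$.
\item The final position $t_1$ is at state $1$, so
$I_t(\theta^+)-I_t(\theta^-)$ contributes
$[z^t]\big(J_{\theta^+}(z)-J_{\theta^-}(z)\big)$.
\end{itemize}
The output keeps exactly those combinations in which $t$ and the loop lengths
add up to at most $2K-1$. There are finitely many of them. Averaging over the
$4^K$ outcomes of the coins and over the plan, we obtain
\begin{align*}
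\E X&=4^{-K}\bar h\sum_{l=0}^{2K-1}[z^l]\Big\{(J_{\theta^+}-J_{\theta^-})
\prod_{i=1}^K(1-F_{i,\theta^+})(1-F_{i,\theta^-})\Big\}\\
&\stackrel{(a)}{=}4^{-K}\bar h\sum_{l=0}^{2K-1}[z^l]
\big\{D_{\theta^+}D_{\theta^-}(J_{\theta^+}-J_{\theta^-})\big\}\\
&\stackrel{(b)}{=}4^{-K}\bar h\,D_{\theta^+}(1)D_{\theta^-}(1)
\big(J(\theta^+)-J(\theta^-)\big).
\end{align*}
Step $(a)$ is the first claim of Lemma \ref{lm:det}. For $(b)$, the second claim
shows that the series in braces is a polynomial of degree at most $2K-1$, so
the truncation discards nothing.

Finally, let $m\ge w$, and take $w$ walks as in the definition of the width.
Assign each state other than $1$ to a walk that visits it, order each list by
first visit, and append state $1$ to the first list. By (A2), this plan has
positive weight.
\end{proof}

\subsubsection*{Proof of Theorem \ref{tm:loop}}
The cursor positions do not depend on $\theta^\pm$. Thus $X$ is a sum of at most
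$4K$ terms, each a product of at most $2K$ IS ratios and a coefficient in
$[-1,1]$. By (A1) and (A2), $X$ and its derivatives of order at most two are
bounded on $\Theta'\times\Theta'$ by a deterministic constant. Since
$X(\vartheta,\vartheta)=0$,
\[
\frac{X(\theta+\mu v,\theta-\mu v)}{2\mu}
=\frac12\int_{-1}^1\big\langle\nabla_1X(\theta+t\mu v,\theta-\mu v),v\big\rangle\,dt,
\]
where $\nabla_1$ is the gradient in the first argument. So the rule is bounded
and Lipschitz in $\theta$, uniformly in $\mu$, and it has a limit as
$\mu\to0$.

Put $u(\theta)=4^{-K}\bar hD_\theta(1)^2$ and $u_0=\min_\Theta u>0$. By Lemma
\ref{lm:mean} and Taylor's theorem, the quotient above has conditional mean
$u(\theta)\langle\nabla J(\theta),v\rangle+O(\mu)$ given $v$. Since
$\E[vv^\top]=I/d$, the first bound of the theorem follows. For $\mu=0$ it
follows by bounded convergence.

For the second bound we use the Moreau envelope argument of Davis and
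Drusvyatskiy \cite{davis}. Let $L>0$ be a Lipschitz constant of $\nabla J$,
and put
\[
\Psi(\theta)=\max_{\vartheta\in\Theta}\big\{J(\vartheta)-L\|\vartheta-\theta\|^2\big\}.
\]
Let $\hat\theta$ attain the maximum, and put $e(\theta)=\hat\theta-\theta$. The
optimality condition is
\[
\big\langle\nabla J(\hat\theta)-2Le(\theta),\ \vartheta-\hat\theta\big\rangle\le0
\quad\text{for all }\vartheta\in\Theta .
\]
Taking $\vartheta=\theta$ and using the Lipschitz property of $\nabla J$ gives
\begin{equation}
\label{eq:angle}
\langle\nabla J(\theta),e(\theta)\rangle\ge L\|e(\theta)\|^2 .
\end{equation}
The optimality condition also says that
$\hat\theta=\Pi_\Theta\big(\hat\theta+\nabla J(\hat\theta)-2Le(\theta)\big)$.
Since $\Pi_\Theta$ is nonexpansive,
\begin{equation}
\label{eq:res}
\|\res(\theta)\|\le\|\Pi_\Theta(\theta+\nabla J(\theta))-\hat\theta\|+\|e(\theta)\|
\le(2+3L)\|e(\theta)\| .
\end{equation}
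Write $g_k=g(\theta_k,\mathcal B_k)$. Then
\begin{align*}
\E\Psi(\theta_{k+1})
&\stackrel{(a)}{\ge}\E\big[J(\hat\theta_k)-L\|e(\theta_k)-\alpha g_k\|^2\big]\\
&=\E\big[\Psi(\theta_k)+2L\alpha\langle g_k,e(\theta_k)\rangle-L\alpha^2\|g_k\|^2\big]\\
&\stackrel{(b)}{\ge}\E\Psi(\theta_k)+2L^2u_0\,\alpha\,\E\|e(\theta_k)\|^2-C\alpha(\mu+\alpha).
\end{align*}
Step $(a)$ uses $\hat\theta_k$ as a candidate in the maximum, together with
nonexpansiveness. Step $(b)$ uses the first bound of the theorem,
\eqref{eq:angle}, and the boundedness of $g_k$ and $\Theta$. The function $\Psi$
is bounded on $\Theta$. Summing over $k<N$ and applying \eqref{eq:res} proves
the second bound.

By Cramer's rule, the constants above depend on the MDP only through lower
bounds on $\bar h$ and $D_\theta(1)$. On $\F$, we have $q_i\ge1/(16n)$ for every
leaf, which bounds $\bar h$ from below, and
$D_\theta(1)=\prod_i(1-\gamma x_i/2)\ge2^{-n}$. \hfill\qed

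\subsection{Analysis of OffP-SF}
\label{sec:slow}
\subsubsection*{Proof of Theorem \ref{tm:slow}}
Use the MDP of Section \ref{sec:lower} with one leaf, $x=1$ and $y=1/4$, but now
with $\varepsilon=(\gamma/2)^{1/\eta}$. Start at $\theta_0=1$. By Lemma
\ref{lm:value}, $\res(\theta)=J'(\theta)\le-c$ on $[0,1]$. It therefore suffices
to bound $\p(\theta_R\ge0)$ from below.

Put $\kappa=1/(1-\eta)$, so that $\gamma/(2\varepsilon)=\varepsilon^{-1/\kappa}$.
An episode with $t$ self-transitions has
\[
\hat J^j(\theta)=\omega^j_0(\theta)\Big(R^j_1+
\frac{\gamma\,\sigma(\theta)}{1-\varepsilon}\,\varepsilon^{-t/\kappa}\,
\mathbf 1\{\text{the episode leaves the leaf by }a_1\}\Big).
\]
Since $d=1$, the update is the average over $j$ of
$\xi^j=(\hat J^j(\theta+\mu)-\hat J^j(\theta-\mu))/(2\mu)$, whatever the
perturbation directions. We have $|\xi^j|\le C\varepsilon^{-t/\kappa}$, and $t$
self-transitions have probability at most $\varepsilon^t$. Conversely, consider
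the episode that plays $a_0$ in state $1$, enters the leaf, stays $t$ times and
then plays $a_1$. It has probability $c\varepsilon^t$ and gives
$\xi^j\ge c\varepsilon^{-t/\kappa}$, because $\sigma'$ is bounded below on
$[-2,2]$. Hence there is $B\ge1$ such that, uniformly in $\theta$ and $\mu$,
\begin{equation}
\label{eq:tail}
\E|\xi^j|\le B,\qquad \p(\xi^j\ge z)\ge cz^{-\kappa}\quad\text{for all }z\ge1 .
\end{equation}

Let $a=\min\{\alpha,1\}$ and $z=m(2+2B)/a$. The $m$ events
\[
\Big\{\xi^j\ge z,\ \sum_{i\ne j}|\xi^i|\le2Bm\Big\},\qquad j=1,\dots,m,
\]
are disjoint, since $z>2Bm$. By \eqref{eq:tail}, independence and Markov's
inequality, each has probability at least $cz^{-\kappa}$. On each of them, the
unprojected step is at least $2$. So, whatever the past, $\theta_{k+1}=1$ with
probability at least $\chi:=c\,a\,(a/m)^{\kappa-1}$.

Let $H=\lfloor1/(2B\alpha)\rfloor$, and note that $H+1\ge1/(2Ba)$. The expected
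distance travelled in the $H$ steps after a stopping time is at most
$H\alpha B\le1/2$. So after a visit to $1$, the iterate stays in $[0,1]$ for $H$
steps with probability at least $1/2$. This gives $\p(\theta_k\ge0)\ge1/2$ for
$k\le H$. For $k>H$, we stop at the first visit to $1$ in the time interval
$[k-H,k]$, and obtain
\[
\p(\theta_k\ge0)\ge\tfrac12\big(1-(1-\chi)^{H+1}\big)
\ge\tfrac14\min\{1,(H+1)\chi\}\ge c\,(a/m)^{\kappa-1}.
\]
Averaging over $k$ yields
\[
\p(\theta_R\ge0)\ge c\max\Big\{\min\Big\{1,\frac1{aN}\Big\},\ \Big(\frac am\Big)^{\kappa-1}\Big\}.
\]
If $aN\le1$, the maximum is $1$. Otherwise it is at least the geometric mean of
its two entries with weights $1-1/\kappa$ and $1/\kappa$, which equals
$(mN)^{-\eta}$. \hfill\qed

\section{Conclusions and future work}
\label{sec:concl}
We showed that the $O(1/\sqrt N)$ guarantee sought in \cite{vp} can be attained
on all MDPs of width $w$, by a memoryless algorithm with bounded Lipschitz
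updates and step-size $1/\sqrt N$, if and only if each batch has at least $w$
episodes.

The results have three limitations. First, the wrong sign in Theorem
\ref{tm:sign} does not involve the step-size, but the error bound in Theorem
\ref{tm:dyn} is proved only for step-sizes of order at most $1/\sqrt N$. We do
not know whether the exponent $1/3$ in Corollary \ref{cr:dyn}(ii) is sharp.
Second, the constants of OffP-SF-Loop are exponential in the number of states,
so it settles the threshold without being a practical method. Remark
\ref{rem:scale} forces such a loss only in the width, and it would be
interesting to avoid it in communicating MDPs. Third, the lower bounds use
unbounded episode lengths, and they do not apply to algorithms that keep a
critic or a momentum term. How the threshold falls as such memory is added is a
natural next question.

\end{document}
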